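# Pseudomonotone equilibrium problems of finite games: a classification and a test at pure strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all finite games whose Nikaido–Isoda bifunction is quasimonotone on the mixed strategy profiles or, equivalently, pseudomonotone on the totally mixed ones. Apart from players who are always indifferent, such a game consists of at most one group playing a pairwise zero-sum game, together with players who have dominant strategies and set the stakes. Their interaction is subject to a Euclidean distance matrix condition. When no player is completely indifferent against a pure profile of the others, we prove that pseudomonotonicity on the whole strategy set is equivalent to a second-order condition at the pure profiles alone. For arbitrary finite games, we decide quasimonotonicity in time polynomial in the size of the rational payoff table. The examples include an explicit criterion for symmetric two-action games without ties and a characterization of matroids.

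*2020 Mathematics Subject Classification.* 47H05, 90C33, 91A10.

*Keywords.* equilibrium problem, pseudomonotone bifunction, finite game, Euclidean distance matrix.

## 1. Introduction

Given a closed convex set $X$ and a bifunction $f:X\times X\to\mathbb R$, the *equilibrium problem* is:

$$\text{find }\bar x\in X\text{ such that } f(\bar x,y)\ge 0\text{ for all }y\in X. \tag{1}$$

Games are one of its main sources. If player $i$ chooses $x_i\in X_i$ and pays $\theta_i(x)$, then the Nash equilibria are the solutions of (1) on $X=\prod_iX_i$ for the *Nikaido–Isoda bifunction* [11]

$$f(x,y)=\sum_{i=1}^N\big[\theta_i(y_i,x_{-i})-\theta_i(x)\big]. \tag{2}$$

In 2023, Hanjing, Suantai and Cho [9] proved strong convergence of a hybrid extragradient method for split equilibrium and fixed point problems. Their bifunctions are pseudomonotone, of Lipschitz type, weakly continuous, and convex and subdifferentiable in the second variable. Their first test problem is a five-firm Cournot bifunction of the form (2), quoted from [3] as pseudomonotone but not monotone. In fact it is not pseudomonotone (Example 4.1). This suggests asking which games do satisfy the hypothesis. For finite games in mixed strategies all the other assumptions hold automatically, so the question becomes:

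> Which finite games are pseudomonotone, and can they be recognized from the payoff table?

The monotone case is known: monotonicity forces a zero-sum structure (see [12, Section 3.3] and Lemma 2.4). In 1996, Crouzeix and Ferland [6] characterized differentiable generalized monotone maps by conditions to be checked at every point of the domain. Crouzeix and Schaible [7] treated affine maps, which covers bimatrix and polymatrix games. Later, Bigi and Passacantando [4] compared monotonicity conditions for linear equilibrium problems, including quadratic games. In a general $N$-player finite game, however, the relevant map has degree up to $N-1$.

Pseudomonotone and quasimonotone games also appear as hypotheses for learning dynamics [8]. Recently, Leon et al. [10] showed that certifying monotonicity of polynomial games is NP-hard. Anagnostides et al. [1, Proposition 1.14] gave a polynomial-time test, in explicitly given finite games, for the weaker Minty condition. We know of no earlier classification or polynomial-time test for quasimonotonicity or pseudomonotonicity of general finite games.

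In this paper, we first classify the quasimonotone finite games (Theorem 3.4 and Proposition 3.5). No assumption is made on the location or regularity of equilibria. Second, for games in which no player is completely indifferent against a pure profile, we show that the criterion of [6] needs to be checked only at pure profiles (Theorem 3.8). A perturbation then gives a polynomial-time test for quasimonotonicity of every finite game (Theorem 3.9). The reduction to finitely many matrices is similar in spirit to the theory of Lorentzian polynomials [5], which we use only in Example 4.5.

## 2. Preliminaries

For $i=1,\dots,N$, let $H_i\neq\{0\}$ be a finite-dimensional Euclidean space and let $X_i\subset H_i$ be compact and convex with nonempty interior. Put $H=\prod H_i$ and $X=\prod X_i$, and let $X^\circ$ be the interior of $X$. For a set $K$ of players, the subscripts $K$ and $-K$ select the blocks in $K$ and outside $K$. We write $(a\otimes b)h=\langle b,h\rangle a$.

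Throughout Sections 2 and 3, the costs $\theta_i:H\to\mathbb R$ are *multi-affine*, that is, affine in each block $x_j$. A finite game in which player $i$ has $m_i\ge2$ pure strategies is the case

$$X_i=\Big\{x_i\in\mathbb R_+^{m_i-1}:\ \sum_r x_{i,r}\le 1\Big\}.$$

The vertices of $X$ are then the pure profiles.

Define $F_i=\nabla_i\theta_i$, $F=(F_1,\dots,F_N)$ and $S=DF+(DF)^*$. Then

$$f(x,y)=\langle F(x),y-x\rangle .$$

The blocks of $S$ are $S_{ii}=0$ and $S_{ij}=\nabla^2_{ij}(\theta_i+\theta_j)$ for $i\ne j$. We will often use that

$$F_i\text{ does not depend on }x_i,\qquad S_{ij}\text{ depends on neither }x_i\text{ nor }x_j. \tag{3}$$

Since $F$ is Lipschitz on $X$, the bifunction $f$ satisfies conditions (b2)–(b4) of [9].

Player $i$ is *indifferent* if $F_i\equiv0$. A strategy is *dominant* if it is a best reply to every profile of the other players.

**Definition 2.1.** On a set $Y\subseteq X$, the bifunction $f$ is:

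1. *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in Y$;
2. *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in Y$;
3. *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$ for all $x,y\in Y$.

Each property implies the next. By continuity, quasimonotonicity on $X$ and on $X^\circ$ are equivalent.

We say that *condition* (C) holds at $x$ if

$$\langle S(x)h,h\rangle\ge0\quad\text{whenever}\quad\langle F(x),h\rangle=0. \tag{C}$$

The following lemma is a form of the criterion of [6]. We include its short proof.

**Lemma 2.2.**

1. *The set of points satisfying* (C) *is relatively closed in $\{F\ne0\}$.*
2. *If $f$ is quasimonotone on $X$, then* (C) *holds at every $x\in X$ with $F(x)\neq0$.*
3. *If $F\ne0$ and* (C) *holds throughout a convex set $Y\subseteq X$, then $f$ is pseudomonotone on $Y$.*

*Proof.* (1) Where $F\ne0$, condition (C) says that the continuous matrix function

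$$Q=\Pi S\Pi,\qquad \Pi=\|F\|^2\,\mathrm{Id}-F\otimes F, \tag{4}$$

is positive semidefinite.

(2) By (1), we may assume $x\in X^\circ$. Suppose that $h\perp F(x)$ and $\langle S(x)h,h\rangle<0$. For $y=x+sh+\kappa s^2F(x)$, we have

$$f(x,y)=\kappa s^2\|F(x)\|^2,\qquad f(y,x)=-s^2\Big(\kappa\|F(x)\|^2+\tfrac12\langle S(x)h,h\rangle\Big)+O(s^3).$$

Both are positive if we choose first $\kappa>0$ and then $s>0$ small. This is a contradiction.

(3) Let $x,y\in Y$, $h=y-x$ and $\phi(s)=\langle F(x+sh),h\rangle$. At $x+sh$, write $h=k+\phi F/\|F\|^2$, so that $k\perp F$. By (C) and compactness of the segment, $\phi'=\frac12\langle Sh,h\rangle\ge-\Lambda|\phi|$ on $[0,1]$ for some constant $\Lambda$. Hence $e^{-\Lambda s}\phi(s)$ is nondecreasing on every interval where $\phi<0$. Therefore $\phi(0)\ge0$ implies $\phi(1)\ge0$. □

We call $(d_{ij})$ a *distance matrix* if $d_{ij}=\|p_i-p_j\|^2$ for some points $p_i$ of a Euclidean space, not necessarily distinct.

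**Lemma 2.3** (Schoenberg [13]). *A symmetric matrix $(d_{ij})$ with zero diagonal is a distance matrix if and only if $\sum_{i,j}d_{ij}u_iu_j\le0$ whenever $\sum_iu_i=0$.*

We call the game *pairwise zero-sum* if $F(x)=Mx+q$ with $M^*=-M$. Equivalently, up to a term independent of $x_i$,

$$\theta_i(x)=\langle q_i,x_i\rangle+\sum_{j\ne i}\langle x_i,M_{ij}x_j\rangle,$$

where the payments of any two players to each other cancel.

**Lemma 2.4.** *The following are equivalent: $f$ is monotone on $X$; $S\equiv0$; the game is pairwise zero-sum.*

*Proof.* If $f$ is monotone, then $S$ is positive semidefinite on $X^\circ$. It has trace zero, so $S\equiv0$. If $S\equiv0$, then in scalar coordinates $\partial_a\partial_bF_c$ is symmetric in $(a,b)$ and antisymmetric in $(b,c)$. It therefore vanishes, and $F$ is affine with skew linear part. Such an $F$ gives $f(x,y)+f(y,x)=0$. □

**Lemma 2.5.** *A multi-affine function that is nonnegative on $X$ is either identically zero or positive on $X^\circ$.*

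*Proof.* A nonnegative affine function with an interior zero vanishes identically. Apply this to one block after another. □

## 3. Main Results

We begin with the geometric meaning of condition (C).

**Lemma 3.1.** *Suppose that $F_i(x)\ne0$ for every $i$. Then* (C) *holds at $x$ if and only if there are points $p_1,\dots,p_N$ of a Euclidean space such that*

$$S_{ij}(x)=-\|p_i-p_j\|^2\,F_i(x)\otimes F_j(x)\quad\text{for all }i,j. \tag{5}$$

*Proof.* Assume (C). Let $v\in H_j$ be orthogonal to $F_j$, and regard it as an element of $H$. Then $v\in F^\perp$ and $\langle Sv,v\rangle=0$. Since $S$ is positive semidefinite on $F^\perp$, the Cauchy–Schwarz inequality shows that $Sv$ is orthogonal to $F^\perp$. Thus $Sv=\lambda F$ for some $\lambda$. The $j$-th block of this equation is $0=\lambda F_j$, so $Sv=0$.

Hence $S_{ij}$ vanishes on $F_j^\perp$, and its adjoint $S_{ji}$ vanishes on $F_i^\perp$. It follows that $S_{ij}=-d_{ij}F_i\otimes F_j$ for a symmetric matrix $(d_{ij})$ with zero diagonal.

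Whenever $S$ has this form, the numbers $u_i=\langle F_i,h_i\rangle$ can be prescribed freely and satisfy

$$\langle F,h\rangle=\sum_iu_i,\qquad\langle Sh,h\rangle=-\sum_{i,j}d_{ij}u_iu_j .$$

Lemma 2.3 now gives both implications. □

The next two lemmas turn this pointwise information into identities on $H$.

**Lemma 3.2.** *Let $L$ be a nonempty set of players, none of them indifferent, and write $x=(u,z)$ with $u=x_L$. Suppose that there is a nonzero polynomial $\pi$ such that $F_L(u,z)$ is a positive multiple of $F_L(u,z')$ whenever $(u,z),(u,z')\in X^\circ$ and $\pi(u,z,z')\ne0$. Then*

$$F_L(u,z)=\rho(z)F_L(u,z^0)\quad\text{on }H,$$

*where $z^0\in X_{-L}^\circ$ and $\rho$ is multi-affine and positive on $X^\circ_{-L}$.*

*Proof.* Choose $z^0\in X^\circ_{-L}$ so that $\pi(\cdot,\cdot,z^0)\not\equiv0$ and $G_i:=F_i(\cdot,z^0)\not\equiv0$ for all $i\in L$. On a dense open subset of $X^\circ$ we have $F_L=\rho G$ with $\rho=\rho(u,z)>0$, and

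$$\rho=\frac{\langle F_i,G_i\rangle}{\|G_i\|^2}\quad\text{for every }i\in L.$$

These rational functions therefore coincide. By (3), the $i$-th one does not involve $x_i$, so $\rho$ depends only on $z$. Fixing $u$ with $G_i(u)\ne0$ shows that $\rho$ is multi-affine. The identity $F_L=\rho G$ is now polynomial and extends to $H$. Positivity follows from Lemma 2.5. □

**Lemma 3.3.** *Let $G(u)=Mu+q$ on a Euclidean space, where $M^*=-M\neq0$. If a polynomial $\phi$ satisfies $\nabla\phi(u)\in\mathbb R\,G(u)$ whenever $G(u)\neq0$, then $\phi$ is constant.*

*Proof.* Let $G(u)\ne0$ and $h\perp G(u)$. Skewness gives $\langle G(u+sh),h\rangle=0$ for all $s$. Thus $\phi(u+sh)$ is constant for small $s$, and hence for all $s$. So $\phi$ is constant on the hyperplane $u+G(u)^\perp$.

A nonzero skew matrix has rank at least two. Hence two of these hyperplanes are not parallel. They meet each other, and every other one meets at least one of them. Therefore $\phi$ is constant on the dense set $\{G\ne0\}$. □

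We can now state the classification.

**Theorem 3.4.** *Suppose that no player is indifferent. The following are equivalent:*

(a) *$f$ is quasimonotone on $X$;*

(b) *$f$ is pseudomonotone on $X^\circ$;*

(c) *condition* (C) *holds at every $x\in X^\circ$ with $F(x)\ne0$;*

(d) *the players split into sets $K$ and $D$, either of which may be empty, for which* (d1) *and* (d2) *hold. Here $I=D$ if $K=\emptyset$, and $I=D\cup\{0\}$ otherwise.*

(d1) *There are nonzero vectors $g_j\in H_j$ $(j\in D)$, multi-affine functions $\rho_i$ $(i\in I)$ of the scalar variables $t_j=\langle g_j,x_j\rangle$ $(j\in D)$, and, if $K\ne\emptyset$, a nonconstant affine map $G$ on $H_K$ with skew linear part, such that*

$$F_K(x)=\rho_0(t)\,G(x_K),\qquad F_i(x)=\rho_i(t)\,g_i\quad(i\in D). \tag{6}$$

(d2) *At every $t$ in the open box $t(X^\circ)$, all $\rho_i(t)$ are positive and*

$$d_{ij}(t)=-\frac{\partial_j\rho_i(t)+\partial_i\rho_j(t)}{\rho_i(t)\rho_j(t)}\qquad(i,j\in I) \tag{7}$$

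*is a distance matrix, with the convention $\partial_0=0$.*

Thus the players in $K$ play a fixed pairwise zero-sum game for the stake $\rho_0$, and their choices affect the incentives of no one outside $K$. Each player in $D$ has a fixed ranking of strategies, and the others control only its intensity.

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Lemma 2.2.

Before treating (d), we record a computation. Suppose that (d1) holds and that the $\rho_i$ are positive on $t(X^\circ)$. For $h\in H$, put $k_i=\langle g_i,h_i\rangle$ for $i\in D$, and $k_0=\langle G(x_K),h_K\rangle$ if $K\neq\emptyset$. Since $DG$ is skew,

$$\langle F,h\rangle=\sum_{i\in I}\rho_ik_i,\qquad \langle Sh,h\rangle=2\sum_{i,j\in I}(\partial_j\rho_i)k_ik_j=-\sum_{i,j\in I}d_{ij}\,(\rho_ik_i)(\rho_jk_j). \tag{8}$$

Also $d_{ii}=0$, by (3).

*Proof that* (d) *implies* (b). If $D=\emptyset$, then $\rho_0$ is constant and $f$ is monotone. If $D\ne\emptyset$, then $F\neq0$ on $X^\circ$, and (C) holds there by (8) and Lemma 2.3. Lemma 2.2(3) gives (b).

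*Proof that* (c) *implies* (d). Let $O$ be the set of $x\in X^\circ$ at which every $F_i$ is nonzero and every $S_{ij}$ that is not identically zero is nonzero. It is the complement in $X^\circ$ of the zero set of a nonzero polynomial. By Lemma 3.1, formula (5) holds on $O$.

**Step 1. Classes of players.** Write $i\sim j$ if $S_{ij}\equiv0$. At any $x\in O$ this means $p_i=p_j$, so $\sim$ is an equivalence relation. If $L$ is a class and $j\notin L$, then (5) gives

$$S_{Lj}(x)=-\delta(x)\,F_L(x)\otimes F_j(x),\qquad\delta(x)>0,\quad x\in O. \tag{9}$$

**Step 2. Factorization on each class.** By (3), neither $S_{Lj}$ nor $F_j$ depends on $x_j$. So if two points of $O$ differ only in a block $j\notin L$, then (9) shows that the two values of $F_L$ are positive multiples of each other.

Pass from $(u,z)$ to $(u,z')$ by changing the blocks outside $L$ one at a time. All the points visited lie in $O$ unless a certain nonzero polynomial in $(u,z,z')$ vanishes. Lemma 3.2 therefore gives

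$$F_L(x)=\rho_L(x_{-L})\,G_L(x_L),$$

where $\rho_L$ is multi-affine and positive on $X_{-L}^\circ$. The map $G_L$ belongs to the game obtained by freezing the players outside $L$. Since $S_{LL}\equiv0$, Lemma 2.4 shows that $G_L$ is affine with skew linear part.

**Step 3. At most one $G_L$ is nonconstant.** For distinct classes $L'$ and $L$, differentiation gives

$$S_{L'L}=G_{L'}\otimes\nabla_L\rho_{L'}+\nabla_{L'}\rho_L\otimes G_L. \tag{10}$$

On $O$, formula (5) shows that $S_{L'L}$ is a multiple of $G_{L'}\otimes G_L$. Applying (10) to vectors orthogonal to $G_L$, we obtain

$$\nabla_L\rho_{L'}\in\mathbb R\,G_L. \tag{11}$$

Linear dependence of these two vectors is a polynomial condition. Hence (11) holds at every point of $H$ where $G_L\neq0$.

If $G_L$ is nonconstant, Lemma 3.3 now shows that no $\rho_{L'}$ depends on $x_L$. If both $G_L$ and $G_{L'}$ were nonconstant, then (10) would give $S_{L'L}\equiv0$. This is impossible for distinct classes.

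**Step 4. The decomposition.** Let $K$ be the class with nonconstant $G_K$, and put $G=G_K$ and $\rho_0=\rho_K$. If there is no such class, put $K=\emptyset$. Let $D$ consist of the remaining players.

For $j\in D$ in the class $L$, let $g_j$ be the $j$-th block of the constant vector $G_L$, and put $\rho_j=\rho_L$. We have $g_j\ne0$ because $j$ is not indifferent. By Step 3, none of the functions $\rho_i$ depends on $x_K$. By (11), each depends on $x_j$, for $j\in D$, only through $t_j$. This proves (d1) and the positivity in (d2).

Finally, every $t\in t(X^\circ)$ is attained at some $x\in X^\circ$ at which the map $h\mapsto(k_i)_{i\in I}$ is onto: if $K\ne\emptyset$, choose $x_K$ with $G(x_K)\neq0$. At this point $F(x)\neq0$. Hence (c), (8) and Lemma 2.3 show that (7) is a distance matrix. □

Indifferent players can only rescale the game.

**Proposition 3.5.** *Suppose that some, but not all, players are indifferent. Write $x=(u,z)$, where $z$ is the profile of the indifferent players. Then $f$ is quasimonotone on $X$ if and only if*

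$$F(u,z)=\rho(z)F(u,z^0),$$

*where $\rho$ is multi-affine and positive on the interior of its strategy set, and the game with $z$ frozen at the profile $z^0$ is quasimonotone. In that case $f$ is pseudomonotone on $X^\circ$.*

*Proof.* Let $L$ be the set of players who are not indifferent, and assume that $f$ is quasimonotone. Take $(u,z),(u,z')\in X^\circ$ at which $F_L\ne0$. If $\langle F_L(u,z),h\rangle>0$, then $f((u,z),(u+sh,z'))>0$ for small $s>0$. Hence $\langle F_L(u+sh,z'),h\rangle\ge0$, and in the limit $\langle F_L(u,z'),h\rangle\ge0$. It follows that $F_L(u,z')$ is a positive multiple of $F_L(u,z)$, so Lemma 3.2 gives the factorization. The frozen game inherits quasimonotonicity.

Conversely, the frozen game has no indifferent player. By Theorem 3.4, its bifunction $f^0$ is pseudomonotone on the interior. Since $f((u,z),(u',z'))=\rho(z)f^0(u,u')$, the bifunction $f$ is pseudomonotone on $X^\circ$, and hence quasimonotone on $X$. □

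**Corollary 3.6.** *Let $f$ be quasimonotone on $X$.*

1. *If no player has a dominant strategy, then the game is pairwise zero-sum and $f$ is monotone.*
2. *If no player is indifferent and at least one has no dominant strategy, then $F/\rho_0$ is a monotone map on $X^\circ$.*

*Proof.* Indifferent players have dominant strategies. So does each $i\in D$, namely any minimizer of $\langle g_i,\cdot\rangle$ on $X_i$. This proves (1) and shows that $K\ne\emptyset$ in (2).

For (2), take any $(k_i)_{i\in D}$ and put $k_0=-\sum_{i\in D}\rho_ik_i/\rho_0$. By (d2) and Lemma 2.3,

$$0\le\sum_{i,j\in I}(\partial_j\rho_i)k_ik_j=\rho_0\sum_{i,j\in D}\partial_j(\rho_i/\rho_0)\,k_ik_j .$$

Thus $(\rho_i/\rho_0)_{i\in D}$ is monotone on $t(X^\circ)$. Since $G$ is also monotone, (6) gives the result. □

Conditions (c) and (d2) still involve infinitely many points. The next lemma reduces them to finitely many. Although (C) is nonlinear in $x$, it can be written as a linear matrix inequality in the strategy of any one player.

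**Lemma 3.7.** *Fix a player $k$ and a profile $x_{-k}$ at which $F_k\ne0$. Then the set of $x_k\in H_k$ such that* (C) *holds at $(x_k,x_{-k})$ is convex.*

*Proof.* By (3), we can choose $v\in H_k$, independent of $x_k$, with $\langle F_k,v\rangle=1$. The map $h\mapsto h-\langle F(x),h\rangle v$ sends $H$ onto $F(x)^\perp$, and $\langle S(x)v,v\rangle=0$. Thus (C) is equivalent to

$$\langle S(x)h,h\rangle-2\langle F(x),h\rangle\langle S(x)v,h\rangle\ge0\quad\text{for all }h\in H. \tag{12}$$

Both $S(x)$ and $F(x)$ are affine in $x_k$. By (3), the vector $S(x)v$ does not depend on $x_k$. Hence the left side of (12) is affine in $x_k$ for each $h$. □

**Theorem 3.8.** *Let each $X_i$ be a polytope. Suppose that $F_i(a)\ne0$ for every player $i$ and every vertex $a$ of $X$. The following are equivalent:*

1. *$f$ is pseudomonotone on $X$;*
2. *$f$ is quasimonotone on $X$;*
3. *condition* (C)*, equivalently* (5)*, holds at every vertex of $X$.*

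*Proof.* Clearly (1) implies (2), and (2) implies (3) by Lemma 2.2.

Assume (3). Let $V_i$ be the vertex set of $X_i$, and put

$$Y_k=X_1\times\dots\times X_k\times V_{k+1}\times\dots\times V_N .$$

We show by induction on $k$ that (C) holds at every point of $Y_k$ where $F\ne0$. The case $k=0$ is the hypothesis.

Let $k\ge1$, and fix vertices $a_{k+1},\dots,a_N$. With these blocks fixed, $F_k$ is a polynomial map of $(x_1,\dots,x_{k-1})$ which is nonzero at the vertices. It is therefore nonzero on a dense subset of $X_1\times\dots\times X_{k-1}$. At a point of this subset, $F\ne0$ for every $x_k$. The induction hypothesis gives (C) for every $x_k\in V_k$, and Lemma 3.7 gives it for every $x_k\in X_k$. Lemma 2.2(1) completes the induction.

In particular, Theorem 3.4(c) holds, and hence so does (6). If $D=\emptyset$, then $f$ is monotone. If $i\in D$, then $\rho_i(t(x))$ is multi-affine, nonnegative on $X$ and nonzero at every vertex, so it is positive on $X$. Thus $F\neq0$ on $X$, and Lemma 2.2(3) gives (1). □

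In a finite game, the test at a pure profile $a$ uses only the costs at profiles that differ from $a$ in at most two players. The assumption $F_i(a)\neq0$ says that player $i$ is not indifferent among all pure strategies against $a_{-i}$. For quasimonotonicity, it can be removed by a small perturbation.

**Theorem 3.9.**

1. *Let each $X_i$ be a polytope, and let $w\in X^\circ$ satisfy $F_i(w)\ne0$ for all $i$. Then $f$ is quasimonotone on $X$ if and only if, for every vertex $a$, condition* (C) *holds at $a^\varepsilon=(1-\varepsilon)a+\varepsilon w$ for all sufficiently small $\varepsilon>0$.*
2. *For a finite game given by its full table of rational costs, quasimonotonicity on $X$, or equivalently pseudomonotonicity on $X^\circ$, can be decided in time polynomial in the size of the table.*

*Proof.* (1) Each $F_i(a^\varepsilon)$ is polynomial in $\varepsilon$ and nonzero at $\varepsilon=1$. Hence it is nonzero for all small $\varepsilon>0$. Theorem 3.8 therefore applies to the product of polytopes $(1-\varepsilon)X+\varepsilon w\subset X$, whose vertices are the points $a^\varepsilon$. Any two points of $X^\circ$ lie in this product when $\varepsilon$ is small, and the assertion follows.

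(2) If all players are indifferent, then $f=0$. If only some are, we use Proposition 3.5. Its factorization holds exactly when the maps $F(\cdot,z)$, for pure profiles $z$ of the indifferent players, are nonnegative multiples of one nonzero map among them. We check this from the table, reject if it fails, and otherwise freeze $z$ at a profile giving that map. So we may assume that no player is indifferent.

To find $w$, select a nonzero coordinate polynomial of each $F_i$. These $N$ polynomials have degree at most one in each scalar variable. Fix the scalar variables one at a time, choosing those of player $j$ among the numbers $r/((N+2)m_j)$, $1\le r\le N+1$. Each polynomial becomes identically zero for at most one choice, so some choice keeps all of them nonzero. The resulting point $w$ lies in $X^\circ$.

For each pure profile $a$, form the matrix $Q(a^\varepsilon)$ of (4). Its order is $\sum_i(m_i-1)$, and its entries are polynomials in $\varepsilon$ of degree $O(N)$ with rational coefficients of polynomial size. It is positive semidefinite exactly when all coefficients of $\det(\lambda\,\mathrm{Id}+Q(a^\varepsilon))$, as a polynomial in $\lambda$, are nonnegative.

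These coefficients are polynomials in $\varepsilon$, computable in polynomial time by evaluation and interpolation. The sign of each for small $\varepsilon>0$ is that of its lowest nonzero term, if there is one. The number of pure profiles and the order of $Q$ are both bounded by the size of the table. Now apply (1). □

## 4. Examples

We first return to the example that motivated the question.

**Example 4.1.** The bifunction in [9, Example 4.1] is

$$f_1(x,y)=\langle Bx+3^5(x+y)+b,\ y-x\rangle,\qquad b=(1,2,3,5,4)^T,$$

where the $5\times5$ matrix $B$ has zero diagonal and all other entries equal to $3$. It is (2) for the costs $\theta_i=x_i(Bx)_i+3^5x_i^2+b_ix_i$, which are not multi-affine. The points $x=(1,2,1,1,1)^T$ and $y=(2,1,1,1,1)^T$ satisfy the constraints of that example, and

$$f_1(x,y)=2,\qquad f_1(y,x)=4 .$$

So $f_1$ is not even quasimonotone. This concerns the example only, and not the convergence theorem of [9]. The next two examples supply nonmonotone bifunctions that satisfy all the bifunction assumptions of that theorem.

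**Example 4.2.** Let $x_1,x_2\in[-1,1]$ and $t\in[0,1]$, and put

$$\theta_1=-\theta_2=(2-t)x_1x_2,\qquad\theta_3=t .$$

Two players play matching pennies, and the third sets the stake. Here $K=\{1,2\}$, $D=\{3\}$, $\rho_0=2-t$ and $\rho_3=1$, so $d_{03}=1/(2-t)>0$. By Theorems 3.4 and 3.8, $f$ is pseudomonotone on $X$. It is not monotone, since $S_{13}=-x_2\not\equiv0$. If the stake is $1+t$ instead, then $d_{03}<0$, and (8) shows that $f$ is not quasimonotone.

**Example 4.3** (symmetric two-action games). Each of $N\ge2$ players decides whether to join a project. The gain from joining when $k$ others join is $c_k\ne0$, for $0\le k\le N-1$. Put $\delta_k=c_k-c_{k-1}$. Then *$f$ is pseudomonotone on $X$ if and only if, for $1\le k\le N-1$,*

$$\delta_k\ge0\quad\text{and}\quad\frac{2\delta_k}{c_{k-1}c_k}\ \ge\ \frac{k-1}{k}\,\frac{\delta_{k-1}}{c_{k-1}^2}+\frac{N-k-1}{N-k}\,\frac{\delta_{k+1}}{c_k^2}, \tag{13}$$

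where terms with coefficient zero are omitted.

To see this, consider a pure profile with $k$ joiners. The numbers $d_{ij}=-S_{ij}/(F_iF_j)$ equal

$$\frac{2\delta_{k-1}}{c_{k-1}^2},\qquad\frac{2\delta_k}{c_{k-1}c_k},\qquad\frac{2\delta_{k+1}}{c_k^2}$$

when both, one or neither of $i,j$ joins, respectively. A vector with sum zero splits into vectors with sum zero on each of the two groups and a multiple of the vector with entries $1/k$ on joiners and $-1/(N-k)$ on the others. The last part is absent when $k\in\{0,N\}$. These parts are orthogonal for the form $\sum d_{ij}u_iu_j$. In Lemma 2.3, the first two parts give $\delta_k\ge0$ as the profile varies, and the last gives the second inequality in (13). Theorem 3.8 completes the proof.

For instance, $c_k=2^k$ satisfies (13), and this game is not monotone.

**Example 4.4** (the size of the class). Fix $N\ge2$ and the numbers $m_i$. *If some $m_i\ge3$, the cost tables of quasimonotone games have Lebesgue measure zero. If all $m_i=2$, the cost tables of games that are pseudomonotone on $X$ have nonempty interior.*

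For the first assertion, fix a pure profile $a$ and a player $j\ne i$. For almost every table, all $F_k(a)$ are nonzero. Quasimonotonicity and (5) then force the range of $S_{ij}(a)$ to lie in $\mathbb RF_i(a)$. The pair $(F_i(a),S_{ij}(a))$ is a surjective linear function of the table, and $\dim H_i\ge2$. So this happens only on a null set.

For the second, give every player the cost $-W$ on $[0,1]^N$, where $W=\prod_i(1+t_i)$. All $F_i$ are nonzero. On $F^\perp$, the form $S=-2\nabla^2W$ agrees with $-2W\nabla^2\log W$, which is positive definite. These strict conditions at the finitely many vertices survive small changes of the table, and Theorem 3.8 applies.

**Example 4.5** (matroids). Let $\mathcal B$ be a nonempty family of $r$-element subsets of $\{1,\dots,N\}$, with $r\ge1$. Each player decides whether to volunteer, and everyone receives the number of sets in $\mathcal B$ consisting entirely of volunteers. The common cost on $[0,1]^N$ is $-W$, where

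$$W(t)=\sum_{A\in\mathcal B}\prod_{i\in A}t_i .$$

Then *$f$ is quasimonotone if and only if $\mathcal B$ is the set of bases of a matroid.*

We use the following result of Brändén and Huh [5, Theorems 2.30 and 3.10]; see also Anari, Oveis Gharan and Vinzant [2]. The family $\mathcal B$ is the set of bases of a matroid if and only if $W$ and all its nonzero partial derivatives, of every order, are log-concave on the open positive orthant.

If $W$ is log-concave, then $F/W=-\nabla\log W$ is monotone on $X^\circ$, so $f$ is quasimonotone.

Conversely, suppose that $f$ is quasimonotone, and let $t\in X^\circ$. Euler's identities give $\langle\nabla W,t\rangle=rW>0$ and $(\nabla^2W)t=(r-1)\nabla W$. Write any $h$ as $k+st$ with $k\perp\nabla W$. By (C),

$$\langle(\nabla^2W)h,h\rangle\le s^2r(r-1)W\le\frac{\langle\nabla W,h\rangle^2}{W}.$$

So $W$ is log-concave on $X^\circ$ and, by homogeneity, on the open orthant. Since $\partial_iW=\lim_{t_i\to\infty}W/t_i$, induction gives the same for all its nonzero partial derivatives. Hence $\mathcal B$ is the set of bases of a matroid.

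For $W=t_1t_2$, we have $f(0,y)=0$ and $f(y,0)=2y_1y_2$. This game is quasimonotone but not pseudomonotone on the closed square. Thus the assumption $F_i(a)\ne0$ cannot be dropped from Theorem 3.8.

## 5. Conclusion

We have determined what generalized monotonicity means for finite games and, more generally, for games with multi-affine costs. The results are as follows:

1. After indifferent players are removed, the quasimonotone games are exactly those of the form (6) with positive factors and distance matrices (7). If no player has a dominant strategy, they are pairwise zero-sum.
2. If no player is completely indifferent against a pure profile, pseudomonotonicity of a finite game on the whole strategy set is decided by one semidefiniteness test at each pure profile.
3. Quasimonotonicity of any finite game with rational costs, which is equivalent to pseudomonotonicity on the totally mixed profiles, is decidable in time polynomial in the size of its full table.

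The classification does not cover costs that are nonlinear in a player's own strategy, and the complexity bound does not cover succinctly represented games.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[2] N. Anari, S. Oveis Gharan, C. Vinzant, Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids, Duke Math. J. 170 (2021) 3459–3504.

[3] P. N. Anh, H. A. Le Thi, An Armijo-type method for pseudomonotone equilibrium problems and its applications, J. Global Optim. 57 (2013) 803–820.

[4] G. Bigi, M. Passacantando, Twelve monotonicity conditions arising from algorithms for equilibrium problems, Optim. Methods Softw. 30 (2015) 323–337.

[5] P. Brändén, J. Huh, Lorentzian polynomials, Ann. of Math. 192 (2020) 821–891.

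[6] J.-P. Crouzeix, J. A. Ferland, Criteria for differentiable generalized monotone maps, Math. Program. 75 (1996) 399–406.

[7] J.-P. Crouzeix, S. Schaible, Generalized monotone affine maps, SIAM J. Matrix Anal. Appl. 17 (1996) 992–997.

[8] B. Gao, L. Pavel, Second-order mirror descent: Convergence in games beyond averaging and discounting, arXiv:2111.09982.

[9] A. Hanjing, S. Suantai, Y. J. Cho, Hybrid inertial accelerated extragradient algorithms for split pseudomonotone equilibrium problems and fixed point problems of demicontractive mappings, Filomat 37 (2023) 1607–1623.

[10] V. Leon, I. Sakos, R. Sim, A. Varvitsiotis, Certifying concavity and monotonicity in games via sum-of-squares hierarchies, arXiv:2512.10292.

[11] H. Nikaidô, K. Isoda, Note on non-cooperative convex games, Pacific J. Math. 5 (1955) 807–815.

[12] W. H. Sandholm, Population Games and Evolutionary Dynamics, MIT Press, Cambridge, MA, 2010.

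[13] I. J. Schoenberg, Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert", Ann. of Math. 36 (1935) 724–732.
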